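\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\maxpool}{MaxPool}
\DeclareMathOperator{\conv}{Conv}

\title{\bf Convolutional Neural Networks as Inference in the Deconvolutional
Generative Model through a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Nguyen, Ho, Patel, Anandkumar, Jordan, and Baraniuk on the
Deconvolutional Generative Model (DGM) relates its inference to the forward
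pass of a Convolutional Neural Network (CNN). The CNN output is at most the
best score of a latent configuration, and the two are equal when the
intermediate rendered images are non-negative. We obtain both assertions, at
every depth, from one identity: the CNN output minus the score of any
configuration is a sum of local slacks, weighted by the rendered images. The
identity takes one transposition and one telescoping sum, and it replaces the
layer-by-layer elimination of latent variables. It also describes all optimal
configurations and yields the cross-entropy bound for learning. Finally, we
show that the non-negativity assumption is necessary if equality is to hold for
all inputs and biases.

\medskip\noindent
\textbf{\textit{Keywords:}} neural nets, generative models, MAP inference,
dynamic programming, cross-entropy
\end{abstract}

\section{Introduction}

A CNN makes its decisions greedily. Each rectified linear unit (ReLU) and each
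pooling window takes the largest value available to it, regardless of the
layers above. Joint maximum a posteriori (JMAP) inference, in contrast, is a
global optimization over exponentially many configurations. Nguyen et
al.~\cite[Theorem~3.2]{dgm} connect the two through the DGM, whose latent
variables $z$ are the ReLU switches and the pooling positions. Under a
non-negativity assumption, the greedy decisions are globally optimal.

Their proof, like the earlier one of Patel et al.~\cite{drm}, solves the
optimization problem one layer at a time. However, the forward pass already
proposes a solution, so it is enough to answer a more direct question: by how
much does the score of an arbitrary configuration differ from the CNN output?

\textbf{Contribution 1 -- A proof by one identity:} Let $S(y,z)$ be the score
of $z$ for class $y$, let $h(y,z;\ell)$ be the image rendered at layer $\ell$,
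and let $\ip{\mu(y)}{\psi(L)}$ be the CNN output. Let the \emph{slack}
$\delta(z;\ell)\ge0$ record, at each unit, how far the choice made by $z$ falls
short of the choice made by the CNN, both being evaluated on the CNN's own
feature maps. Then
\begin{equation}\label{eqn:identity}
\ip{\mu(y)}{\psi(L)}-S(y,z)=\sum_{\ell=1}^{L}\ip{h(y,z;\ell)}{\delta(z;\ell)}.
\end{equation}
The right side vanishes at the CNN's own configuration, which gives the
inequality in the theorem. It is non-negative when the rendered images are,
which gives the equality. The complete proof is Appendix~\ref{sec:main-proof},
and it uses no outside result.

Table~\ref{tbl:comparison} compares this argument with the elimination proof.
We keep its two facts about a single layer. Everything it does across layers is
replaced by cancellation in a sum, with $z$ held fixed.

\begin{table}[ht]
\centering\small
\caption{Steps in the two proofs}
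\label{tbl:comparison}
\medskip
\begin{tabular}{lll}
\toprule
Step & Elimination \cite{drm,dgm} & This paper\\
\midrule
Write ReLU and pooling as a maximum at each unit & yes & yes\\
Transpose one rendering step & yes & yes\\
Check that $h(\ell)$ is free of the variables being eliminated
 & at each layer & no\\
Exchange a maximum with a weighted sum & at each layer & no\\
Carry a partly maximized objective and its remaining biases
 & at each layer & no\\
Combine the layers & recursion on that objective & add $L$ equalities\\
Obtain the inequality for signed images & further argument & same identity\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Contribution 2 -- Consequences and sharpness:} The identity determines
every maximizer under non-negativity and bounds the error of the CNN without
it. It applies unchanged to Leaky ReLUs, residual layers, and the Min network
of~\cite{dgm}, and it gives their cross-entropy bound. We also show that
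non-negativity is the weakest condition on the templates that makes the CNN
exact for all inputs and biases.

There is a caveat about the statement. As printed, Theorem~3.2 of~\cite{dgm}
omits a logarithm, misplaces the bias, and leaves a normalization implicit. We
use the conventions of the proofs in that paper, and
Remark~\ref{rem:statement} explains why they are needed.

\textbf{Notation:} We follow the notation of~\cite{dgm}. The symbols
$\ip{\cdot}{\cdot}$, $\|\cdot\|$, and $\odot$ stand for the Euclidean inner
product, its norm, and the entrywise product. Maxima of vectors and
inequalities between vectors are entrywise.

\section{Related Work}

\paragraph{Deep Generative Models:}
Patel et al.~\cite{drm} derive CNNs from the non-negative Deep Rendering
Mixture Model by repeatedly moving a maximum past non-negative factors. Nguyen
et al.~\cite[Appendix~C.1]{dgm} extend this calculation to the DGM, where the
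prior contributes a bias term at each layer. They write out the case of
equality for two layers and indicate the recursion for deeper models. The
model, the theorem, and the reading of ReLU and pooling as local maximizations
are due to these works.

\paragraph{Affine Formulas for CNNs:}
Balestriero and Baraniuk~\cite[Corollary~5.1]{madmax} show that greedy template
matching is globally optimal for compositions of max-affine layers that are
nondecreasing after the first layer. This rests on the composition rule for
convex monotone maps, which also underlies input convex networks~\cite{icnn}.
Separately, they expand a CNN as an input-dependent affine
map~\cite[Section~4]{madmax}, and Srinivas and
Fleuret~\cite[Proposition~3]{fullgrad} give a gradient form of such an
expansion. These formulas correspond to the case of
Eqn.~\ref{eqn:identity} in which all slacks vanish. By retaining the slacks we
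avoid a second argument based on monotonicity.

\paragraph{Dynamic Programming:}
Gaubert and Vlassopoulos~\cite{games} identify the forward pass of a ReLU
network with the value recursion of a zero-sum game, which becomes a Markov
decision process when the weights are positive. The telescoping device that we
use is standard for such processes. Eqn.~\ref{eqn:identity} is a signed,
unnormalized form of the performance difference lemma of Kakade and
Langford~\cite{kakade}, with $z$ as the policy, $\psi$ as the value function,
$h$ as the occupation measure, and $-\delta$ as the advantage. Rewriting an
objective so that optimality can be read off term by term is also classical for
max-sum problems; see Werner~\cite{werner}. Our contribution is the application
of this device to the DGM, of which we know no earlier instance.

\section{The Deconvolutional Generative Model}

We recall the model, state the inference theorem, and then apply it to
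learning. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Generative Model}

Layer $\ell\in\{0,\dots,L\}$ has $D(\ell)$ pixels. Each pixel $p$ of a layer
$\ell\ge1$ carries a latent pair $z(\ell,p)=(s(\ell,p),t(\ell,p))$, consisting
of a switch in $\{0,1\}$ and a translation from a finite non-empty set. A
\emph{configuration} $z$ is any choice of these pairs. For each translation
$t$, the pixel has a bias $b(t;\ell,p)\in\R$ and a placed template
\[
w(t;\ell,p)\triangleq T(t;\ell,p)B(\ell,p)\Gamma(\ell,p)\in\R^{D(\ell-1)},
\]
which is the filter $\Gamma(\ell,p)$ padded with zeros by $B$ and shifted by
$T$. Pixels of one feature map share a filter. Given $z$, the rendering matrix
$\Lambda(z;\ell)$ has $p$-th column $s(\ell,p)\,w(t(\ell,p);\ell,p)$, and the
vector $b(t;\ell)$ has $p$-th entry $b(t(\ell,p);\ell,p)$.

\begin{definition}[\textbf{DGM} \cite{dgm}]
A class $y\in\{1,\dots,K\}$ with template $\mu(y)\in\R^{D(L)}$ and a
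configuration $z$ render the images $h(\ell)=h(y,z;\ell)$ given by
\begin{equation}\label{eqn:render}
h(L)=\mu(y),\qquad h(\ell-1)=\Lambda(z;\ell)h(\ell).
\end{equation}
For a fixed $\sigma>0$, the observed image is
$x\mid y,z\sim\mathcal{N}(h(0),\sigma^2I)$, and the prior is
\[
\Prob(z\mid y)\propto\exp\big(\eta(y,z)/\sigma^2\big),\qquad
\eta(y,z)\triangleq\sum_{\ell=1}^{L}\ip{b(t;\ell)}{s(\ell)\odot h(\ell)}.
\]
\end{definition}

The objective maximized in~\cite{dgm} is the \emph{score}
\[
S(y,z)\triangleq\ip{h(y,z;0)}{x}+\eta(y,z).
\]
The \emph{non-negativity assumption} for class $y$ is that $h(y,z;\ell)\ge0$
for all $z$ and all $1\le\ell\le L$. It does not restrict the signs of $x$,
$h(0)$, or the biases. We will also refer to the \emph{norm-compensated prior},
obtained by multiplying the prior by $\exp(\|h(0)\|^2/2\sigma^2)$ and
renormalizing. It equals the original prior when $\|h(0)\|$ is constant.

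\subsection{Inference}

The CNN associated with the DGM starts from $\psi(0)=x$ and computes
\begin{equation}\label{eqn:cnn}
a(t;\ell,p)\triangleq\ip{w(t;\ell,p)}{\psi(\ell-1)}+b(t;\ell,p),\qquad
\psi(\ell,p)\triangleq\max_t\relu\big(a(t;\ell,p)\big).
\end{equation}
As $t$ varies, the inner products are the responses of the filter across the
pooling window of $p$. Thus Eqn.~\ref{eqn:cnn} is the coordinate form of
\[
\psi(\ell)=\maxpool\big(\relu\big(\conv(W(\ell),\psi(\ell-1))+b(\ell)\big)\big),
\qquad W(\ell)=\Gamma^\top(\ell).
\]
Let $z^*(\ell,p)$ be any pair $(s,t)$ that maximizes $s\cdot a(t;\ell,p)$. The
configuration $z^*$ records the switches and pooling positions of the forward
pass. It depends on $x$ but not on $y$.

\begin{theorem}[Nguyen et al.~{\cite[Theorem~3.2]{dgm}}]\label{thm:main}
For any depth $L$, any parameters, any image $x$, and any class $y$, the
following hold.
\begin{itemize}
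\item[(a)] Each layer of the CNN maximizes over the latent variables of that
layer:
\[
\psi(\ell)=\max_{z(\ell)}
\big\{\Lambda^\top(z;\ell)\psi(\ell-1)+s(\ell)\odot b(t;\ell)\big\}.
\]
\item[(b)] The output of the CNN satisfies
\begin{equation}\label{eqn:main}
\max_z S(y,z)\ \ge\ S(y,z^*)=\ip{\mu(y)}{\psi(L)},
\end{equation}
with equality under the non-negativity assumption.
\item[(c)] Suppose that $\|h(y,z;0)\|$ does not depend on $z$ or, more
generally, that the prior is norm-compensated. Then
$\log\Prob(z\mid x,y)=S(y,z)/\sigma^2+C$ with $C$ independent of $z$, and
\[
\max_z\log\Prob(z\mid x,y)=\frac{1}{\sigma^2}\max_z S(y,z)+C
\ \ge\ \frac{1}{\sigma^2}\ip{\mu(y)}{\psi(L)}+C.
\]
Under the non-negativity assumption, equality holds and $z^*$ is a JMAP
configuration.
\end{itemize}
\end{theorem}

The proof establishes Eqn.~\ref{eqn:identity} for the slack
\begin{equation}\label{eqn:slack}
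\delta(z;\ell)\triangleq
\psi(\ell)-\Lambda^\top(z;\ell)\psi(\ell-1)-s(\ell)\odot b(t;\ell).
\end{equation}
Four further conclusions can be read from that identity.
\begin{enumerate}
\item Under non-negativity, $z$ maximizes the score exactly when its slack is
zero at every pixel where its intermediate rendered images are positive.
\item For arbitrary signs, $S(y,z)$ exceeds the CNN output by at most
$\sum_{\ell=1}^{L}\ip{\max(-h(\ell),0)}{\delta(z;\ell)}$.
\item The identity holds for arbitrary vectors $w$ and any finite set of switch
values. Taking $s\in\{\alpha,1\}$ with $0<\alpha<1$ gives the theorem for Leaky
ReLUs. Adding the $p$-th column of a shortcut matrix to each $w(t;\ell,p)$
gives it for residual layers.
\item With $\min(\cdot,0)$ and minimum pooling in Eqn.~\ref{eqn:cnn}, the
slacks are non-positive and vanish at the pairs minimizing $s\cdot a$. Hence
the output of the Min network of~\cite[Section~5]{dgm} is at least
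$\min_zS(y,z)$, with equality under non-negativity.
\end{enumerate}

\begin{remark}[Relation to the printed statement]\label{rem:statement}
Besides restoring the logarithm in (c), we have made two adjustments. In the
examples below, $L=1$, each layer has one pixel, there is one translation, and
$\mu=w=1$. Thus $S=s(x+b)$ and non-negativity holds.

\emph{Bias.} Eqn.~7 of~\cite{dgm} adds the bias after the ReLU, while the proof
in its Appendix~C.1 adds it before, as we do. With the printed order,
Eqn.~\ref{eqn:main} is false: for $x=-1$ and $b=1$ we have $\max_sS=0$ but
$\relu(x)+b=1$.

\emph{Normalization.} The proof in~\cite{dgm} starts from the score. The
constant-norm assumption that links the score to the posterior appears
elsewhere in that paper (Theorem~3.3 and Appendix~C.4). Some such assumption is
needed: for $x=1/4$ and $b=0$ the CNN selects $s=1$, whereas the posterior
under the original prior favors $s=0$. Since switching everything off renders
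the zero image, a norm that is constant over all $z$ must in fact be zero. For
this reason (c) also covers the norm-compensated prior, which places no
restriction on the templates. Parts (a) and (b) need no normalization.
\end{remark}

The condition for equality cannot be replaced by a weaker condition on the
templates.

\begin{proposition}\label{prop:sharp}
Fix $y$, $\mu(y)$, and the templates $w$. Equality holds in
Eqn.~\ref{eqn:main} for all images and all biases if and only if the
non-negativity assumption holds for $y$.
\end{proposition}

\subsection{Learning}

For learning, \cite{dgm} uses class weights $\pi_y>0$ and the joint prior
$\Prob(y,z)\propto\pi_y\exp(\eta(y,z)/\sigma^2)$. The softmax output of the CNN
is $q(y\mid x)\propto\pi_y\exp(\ip{\mu(y)}{\psi(L)}/\sigma^2)$. Because a single
configuration $z^*$ serves all classes, $q$ is an exact conditional
distribution of the DGM, even without non-negativity.

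\begin{corollary}\label{cor:ce}
Suppose that $\|h(y,z;0)\|$ does not depend on $(y,z)$, or that the joint prior
is norm-compensated. Then $q(y\mid x)=\Prob(y\mid x,z^*)$. Consequently, for any
parameters and any labeled data,
\[
\max_{z_1,\dots,z_n}\frac1n\sum_{i=1}^n\log\Prob(y_i\mid x_i,z_i)
\ \ge\ \frac1n\sum_{i=1}^n\log q(y_i\mid x_i).
\]
\end{corollary}

The right side is the negative cross-entropy loss of the CNN. Maximizing both
sides over the parameters gives the bound in~\cite[Theorem~3.3(a)]{dgm}.

\section{Discussion}

The correspondence between the DGM and the CNN rests on the fact that rendering
and filtering are transposes of each other. The pairing
$\ip{h(\ell)}{\psi(\ell)}$ therefore changes between consecutive layers only by
a prior term and a slack term. Non-negativity enters once, to fix the sign of
the slack terms. We have not addressed the consistency and generalization
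results of~\cite{dgm}, which are separate from the inference theorem.

Trained networks usually have filters of both signs. For them,
Eqn.~\ref{eqn:identity} shows that a configuration can beat the forward pass
only by accepting slack at a pixel where it renders a negative value. It would
be interesting to know how large this gain is on natural images.

\appendix
\begin{center}
\textbf{\Large Supplementary Material}
\end{center}

\section{Appendix A}\label{sec:proofs}

This appendix proves the three results stated in the main text.

\subsection{Proof for Theorem~\ref{thm:main}: Summing the Slacks}
\label{sec:main-proof}

(a) The $p$-th entry of
$\Lambda^\top(z;\ell)\psi(\ell-1)+s(\ell)\odot b(t;\ell)$ is
$s\cdot a(t;\ell,p)$, where $(s,t)=z(\ell,p)$. Since
$\max_{s\in\{0,1\}}sa=\relu(a)$, its largest value is $\psi(\ell,p)$, attained
at $z^*(\ell,p)$. This proves (a) and shows that
\[
\delta(z;\ell)\ge0\quad\text{for all }z,\qquad\qquad\delta(z^*;\ell)=0.
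\]

\noindent
(b) Fix any $z$. Take the inner product of Eqn.~\ref{eqn:slack} with $h(\ell)$
and use $\Lambda(z;\ell)h(\ell)=h(\ell-1)$:
\[
\ip{h(\ell)}{\delta(z;\ell)}
=\ip{h(\ell)}{\psi(\ell)}-\ip{h(\ell-1)}{\psi(\ell-1)}
-\ip{b(t;\ell)}{s(\ell)\odot h(\ell)}.
\]
Summing over $\ell$ gives Eqn.~\ref{eqn:identity}:
\[
\sum_{\ell=1}^{L}\ip{h(\ell)}{\delta(z;\ell)}
=\ip{\mu(y)}{\psi(L)}-\ip{h(0)}{x}-\eta(y,z)
=\ip{\mu(y)}{\psi(L)}-S(y,z).
\]
At $z=z^*$ the sum is zero, which proves Eqn.~\ref{eqn:main}. Under
non-negativity the sum is non-negative for every $z$, so no score exceeds
$\ip{\mu(y)}{\psi(L)}$.

\medskip\noindent
(c) By Bayes' rule, the posterior under the original prior is, as a function
of $z$,
\begin{equation}\label{eqn:bayes}
\Prob(z\mid x,y)\propto
\exp\Big(\frac{\eta(y,z)}{\sigma^2}-\frac{\|x-h(0)\|^2}{2\sigma^2}\Big)
\propto\exp\Big(\frac{S(y,z)}{\sigma^2}\Big)
\exp\Big(-\frac{\|h(0)\|^2}{2\sigma^2}\Big).
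\end{equation}
The last factor is constant when the norm is constant, and it cancels under the
norm-compensated prior. Take logarithms and apply (b). \qed

\subsection{Proof for Proposition~\ref{prop:sharp}: Necessity of
Non-Negativity}

The rendered images depend on neither $x$ nor the biases, so sufficiency is
Theorem~\ref{thm:main}(b). Conversely, suppose that some $z$ renders a value
$h(k,p)<0$ with $1\le k\le L$. Reset the switches of layer $k$ so that only the
one at $p$ is on. By Eqn.~\ref{eqn:render}, this does not change $h(k)$. Take
$x=0$, set all biases of layer $k$ to $-1$, and set all other biases to $0$.
Every feature map $\psi(\ell)$ is then zero, while
$S(y,z)=-h(k,p)>0=\ip{\mu(y)}{\psi(L)}$. \qed

\subsection{Proof for Corollary~\ref{cor:ce}: The Cross-Entropy Bound}

Under either hypothesis, the expansion in Eqn.~\ref{eqn:bayes}, applied to the
joint prior, gives $\Prob(y,z\mid x)\propto\pi_y\exp(S(y,z)/\sigma^2)$ as a
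function of $(y,z)$. By Theorem~\ref{thm:main}(b),
$S(y,z^*)=\ip{\mu(y)}{\psi(L)}$ for every $y$. Normalizing over $y$ gives
$\Prob(y\mid x,z^*)=q(y\mid x)$. For the inequality, choose $z_i$ to be the
configuration $z^*$ of the forward pass on $x_i$. \qed

\end{document}
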